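\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Tight Sample Complexity Bounds for Learning Group Operations from Noisy Examples via Path Based Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times n$ table whose rows, columns and symbols are arbitrary names for elements of an unknown group, possibly infinite and noncommutative. Each cell holds the name of a product. We determine how many examples are needed to predict such a table. Without noise, the optimal number of mistakes is $\Theta(n^{3/2})$. It is attained by a collaborative filtering algorithm that calls two cells similar when a path of observations links them. Under an arbitrary distribution with arbitrary label noise, a semidefinite version of the algorithm comes within $\varepsilon$ of the best group table from $O(n^{3/2}\log^2 n/\varepsilon^2)$ examples, and every learner needs $\Omega(n^{3/2}/\varepsilon^2)$. Both algorithms run in polynomial time, although it is undecidable whether a sample agrees with some group. As a consequence, every entry of the Cayley table of any group of order $n$ can be recovered in polynomial time from $O(n^{3/2}\log^2 n)$ random cells, even if $99\%$ of the labels are replaced at random or $49\%$ may be chosen by an adversary. The exponent $3/2$ is the connectivity threshold of the similarity graph.
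\end{abstract}

\section{Introduction}

Learning a group operation means predicting products $a\circ b$ from examples in which the elements appear only as opaque tokens. Modular arithmetic and composition of permutations are the usual instances. Since the experiments of \cite{Power}, the task has been a standard test of whether a learner can discover an algebraic rule. It also arises in relational data, whenever entities and relations are modeled as translations, rotations or other group elements.

As a completion problem the task is unusual. No two rows of a group table agree in any column, and every unfolding of the tensor of a Cayley table has full rank. Matrix completion theory therefore promises nothing beyond memorizing the $n^2$ cells. The open problem note \cite{HuhOpen} singles out the task for this reason. It asks for rigorous recovery guarantees, and for continuous objectives that exploit algebraic axioms without combinatorial search.

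In this work we determine how much the group axioms alone help a learner, and show that the full benefit is available in polynomial time under any noise. The starting point is an idea of Shah and Yu \cite{ShahYu} for low rank tensors. They unfold the tensor, measure similarity along long paths in the resulting sparse graph, and estimate each entry from its neighbors. They observe that their graph becomes connected at $n^{3/2}$ observations, which is the conjectured computational threshold. We build such a graph on \emph{pairs} of rows and \emph{pairs} of columns. For group operations its connectivity threshold turns out to be the statistical threshold as well.

\subsection{Related Literature}

With chosen queries, recovery of operation tables is studied in \cite{ZMR}. With random cells and no noise, \cite{Reconstructing} shows that about $\frac n3\log n$ cells determine the table of a group of order $n$. That is an identifiability result, and it uses the bound on the order. For abelian groups, noiseless examples are linear relations over the integers, and the closure algorithm of \cite{HSW} makes $O(n\log n)$ mistakes. This method tolerates neither noise nor noncommutativity.

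For modular addition, \cite{Mohamadi} proves that permutation equivariant kernel methods need a constant fraction of the table, whereas large margin quadratic networks generalize from $\tilde O(n^{5/3})$ cells. The HyperCube model \cite{Huh} assigns a matrix to each token and completes group tables in experiments. Its global minimizers are characterized in \cite{HHJ} when the whole table is observed. We know of no earlier polynomial time learner for general groups that uses $o(n^2)$ examples under arbitrary distributions and noise.

Several ingredients of our analysis come from other work. Path based similarity is from \cite{BCLS,ShahYu}. Bounding the Rademacher complexity of a convex relaxation by a refutation argument is due to Barak and Moitra \cite{BM}. Pairing constraints that share a variable is a standard step in refuting random formulas \cite{CGL,AOW}, which \cite{AGK} extends to worst case hypergraphs, and we use the degree reweighting of \cite{HKM}. Our repair of a nearly correct table is a form of self-correction \cite{BLR} based on the quadrangle condition, whose relation to associativity is studied in \cite{GL}. In group theory, $n^{3/2}$ is the number of random triangular relations at which a group on $n$ generators collapses \cite{Gromov,Zuk}. Presentations with that many relations and links of girth six go back to \cite{CMSZ}, and our lower bound adapts them.

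\subsection{Contribution}

We answer three questions.
\begin{itemize}
\item[1.] How many examples are needed to learn an operation that is known only to come from a group?
\item[2.] Can this number be attained in polynomial time, under any distribution and any label noise?
\item[3.] Can every entry of the table of an arbitrary finite group be recovered efficiently from a vanishing fraction of noisy cells?
\end{itemize}

The answer to the first is $\Theta(n^{3/2})$, with no logarithmic gap. The second has a positive answer up to a factor $\log^2 n$, with the optimal dependence on the accuracy. The third has a positive answer with $O(n^{3/2}\log^2n)$ cells.

The main step is a convex set of polynomial description size that contains the tables of all groups and yet cannot fit noise. It constrains the similarity between cells and makes no reference to rank. The lower bounds rest on no computational assumption. We exhibit $\Omega(n^{3/2})$ cells, each with two candidate symbols, such that every choice of candidates occurs in some group.

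\section{Preliminaries}

A \emph{partial table} is a partial function $h:[n]^2\to[n]$. Its arguments $(a,b)$ are \emph{cells}, with row $a$ and column $b$, and its values are \emph{symbols}. It is a \emph{partial Latin square} if no symbol is repeated in a row or a column. Its tensor is $T^h(a,b,c)=\Ind\{h(a,b)=c\}$.

We call $h$ a \emph{group table} if there are a group $\Gamma$ and injective maps $\alpha,\beta,\gamma:[n]\to\Gamma$ such that
\[
h(a,b)=c\iff \alpha(a)\beta(b)=\gamma(c).
\]
The entry is undefined when the product has no name. Let $\cG_n$ be the set of group tables. A group table is \emph{complete} if $|\Gamma|=n$. It is then a Cayley table whose rows, columns and symbols have been renamed independently.

We will use $2n^2$ \emph{pair vertices}: a vertex $\sR(a,a')$ for each ordered pair of rows, and a vertex $\sC(b,b')$ for each ordered pair of columns. A group table gives them the hidden values
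\[
\val(\sR(a,a'))=\alpha(a')^{-1}\alpha(a),\qquad \val(\sC(b,b'))=\beta(b')\beta(b)^{-1}.
\]
In every group,
\begin{equation}\label{eq:key}
\alpha(a)\beta(b)=\alpha(a')\beta(b')\iff \val(\sR(a,a'))=\val(\sC(b,b')).
\end{equation}

Throughout, $n\ge2$, $\|\cdot\|$ is the spectral norm, and $C$ denotes an absolute constant that may change between occurrences.

\section{Problem Statement and Model}

The learner knows $n$. It knows nothing about $\Gamma,\alpha,\beta,\gamma$.

\subsection{Noiseless examples}

An adversary fixes $h\in\cG_n$ and presents cells on which $h$ is defined, one at a time. The learner predicts a symbol or abstains, and then sees the true symbol. A wrong prediction and an abstention each count as a mistake.

\subsection{Arbitrary noise}

The learner receives $m$ independent examples $(a_t,b_t,c_t)$ from an arbitrary distribution $\mathcal D$ on $[n]^3$. A \emph{predictor} is a tensor $T\ge0$ with $\sum_cT(a,b,c)\le1$ for every cell. On the cell $(a,b)$ it outputs $c$ with probability $T(a,b,c)$, and it abstains with the remaining probability. Its accuracy is
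\[
\acc(T)=\E_{(a,b,c)\sim\mathcal D}\,T(a,b,c).
\]
The goal is a predictor with accuracy at least $\mathrm{opt}-\varepsilon$, where $\mathrm{opt}=\max_{h\in\cG_n}\acc(T^h)$.

\subsection{Exact recovery}\label{sec:exactmodel}

Let $L$ be a complete group table. Each example is a uniformly random cell $(a,b)$ with a label drawn from a distribution $p(\cdot\mid a,b)$. Put $c_0=10^{-5}$. We say that the noise has \emph{margin} $\xi\in(0,1]$ if
\begin{equation}\label{eq:margin}
p(L(a,b)\mid a,b)\ge p(c\mid a,b)+\xi\qquad\text{for all }c\ne L(a,b)
\end{equation}
for every cell outside an exceptional set $X$. The set $X$ may contain up to a fraction $c_0\xi^2$ of each row, of each column, and of the cells of each symbol. Labels on $X$ are unrestricted. The goal is to output $L$.

Replacing each label by a uniform symbol with probability $0.99$ has margin $0.01$. Replacing it with probability $0.49$ by a symbol that an adversary has chosen for that cell has margin $0.02$.

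\subsection{Comparison of Assumptions with Literature}

Tensor completion results such as \cite{BM,ShahYu} assume that the target is close to a combination of bounded rank one tensors with small total weight. Group tables need not be of this kind. Let $d$ be the least dimension of a nontrivial representation of a group of order $n$. Consider the average of a tensor over the triples of the Cayley table, minus its average over all triples. This equals $1-1/n$ for the table itself. By the mixing inequality of \cite{Gowers}, it is at most $d^{-1/2}$ in absolute value for a rank one tensor with entries in $[-1,1]$. The total weight is therefore $\Omega(\sqrt d)$, which is $\Omega(n^{1/6})$ for the groups $\mathrm{PSL}_2(\mathbb F_q)$. Our bounds do not depend on the representations of the group.

\section{Algorithm}

Collaborative filtering compares rows, but the rows of a group table are all dissimilar. Identity \eqref{eq:key} says what to compare instead. Two examples with the same symbol show that a pair of rows and a pair of columns have the same hidden value. Such equalities propagate along paths. Reading \eqref{eq:key} in the other direction, each new equality shows that two cells hold the same symbol.

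To see the scale, suppose that each cell of a complete table is observed with probability $p$. Each group element $g\neq1$ is the value of $n$ row pairs and $n$ column pairs. A given row pair and column pair among these are linked when two specific cells are observed, which has probability $p^2$. The average degree is thus $p^2n$. Long paths appear once $p$ exceeds $n^{-1/2}$, that is, at $n^{3/2}$ cells.

Under noise a single false edge can merge two components. We then replace connectivity by its vector relaxation, in which the vertices are unit vectors and their inner products are the similarities.

\subsection{Formal Description}

Steps 1--2 form the noiseless algorithm. Steps 3--4 form the algorithm for arbitrary noise. Steps 5--7 extend the latter to exact recovery.

\medskip\noindent{\bf Step 1: Construct the similarity graph.}
Maintain a set of stored examples, initially empty, and a graph on the pair vertices. For each ordered pair of stored examples $(a,b,c),(a',b',c)$ with the same symbol, including an example paired with itself, join $\sR(a,a')$ to $\sC(b,b')$.

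\medskip\noindent{\bf Step 2: Predict from a similar cell.}
Given $(a,b)$, look for a stored example $(a',b',c)$ such that a path connects $\sR(a,a')$ to $\sC(b,b')$. If there is one, predict $c$. Otherwise abstain, and store the example once its symbol is revealed.

\medskip\noindent{\bf Step 3: Relax the similarities.}
For a symmetric matrix $Z$ indexed by the pair vertices, define a matrix $K_Z$ indexed by cells by
\[
K_Z\big((a,b),(a',b')\big)=Z\big(\sR(a,a'),\sC(b,b')\big).
\]
Write $T_c$ for the slice $T(\cdot,\cdot,c)$, viewed as a vector indexed by cells. Let $\cK$ be the set of predictors $T$ for which some $Z$ satisfies
\begin{equation}\label{eq:sdp}
Z\succeq0,\qquad \operatorname{diag}(Z)=\mathbf 1,\qquad K_Z=K_Z^{\top},\qquad T_cT_c^{\top}\preceq K_Z\quad\text{for all }c.
\end{equation}

\medskip\noindent{\bf Step 4: Fit the sample.}
Return $\hat T\in\cK$ that maximizes $\widehat{\acc}(T)=\frac1m\sum_tT(a_t,b_t,c_t)$ to within $\varepsilon/4$.

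\medskip\noindent{\bf Step 5: Sample splitting and rounding.}
Split the sample into three equal parts. Run Step 4 on the first part with $\varepsilon=c_0\xi^2$. Set $h(a,b)=c$ whenever $\hat T(a,b,c)>1/2$. Then erase every entry whose symbol occurs more than once in its row or column, so that $h$ is a partial Latin square.

\medskip\noindent{\bf Step 6: Repair the rows and columns.}
For columns $y,b,y'$ and a row $x$, define a partial map $\psi_{y,b,x,y'}$ on symbols. Given $c$, solve in turn
\begin{equation}\label{eq:walk1}
h(a',y')=c,\qquad h(x',y')=h(x,y),\qquad h(x',b')=h(x,b)
\end{equation}
for $a'$, $x'$ and $b'$, and return $h(a',b')$. The map is undefined if any required entry is missing. It is injective because $h$ is a partial Latin square.

To estimate the cell $(a,b)$, each example $(a,y,c)$ of the second part casts one vote for $\psi_{y,b,x,y'}(c)$ for every $(x,y')$. Let $h_{\rm row}(a,b)$ be the symbol with the most votes. Define $h_{\rm col}$ in the same way, with rows and columns exchanged.

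\medskip\noindent{\bf Step 7: Vote among the neighbors.}
Fix a cell $(a,b)$ and a row $a'$. For every $(x,y)$, solve in turn
\begin{equation}\label{eq:walk2}
h(a',y')=h_{\rm row}(a,y),\qquad h(x',y')=h(x,y),\qquad h(x',b')=h_{\rm col}(x,b)
\end{equation}
for $y'$, $x'$ and $b'$. Declare $(a',b')$ a neighbor of $(a,b)$ for the $b'$ obtained most often. This gives $n$ neighbors, one in each row. Output as $\hat L(a,b)$ the most frequent label among the examples of the third part that fall on these neighbors. All ties are broken arbitrarily.

\subsection{Difference between the group and low rank settings}

In \cite{ShahYu}, similarity is a relation between single coordinates, and pairs of coordinates serve only as intermediate vertices of paths. Here both sides of the graph consist of pairs, and similarity is a relation between cells. Their analysis follows the growth of a breadth first search tree, which requires random sampling. Our examples are arbitrary, so we count components in the noiseless case and bound a reweighted adjacency matrix in the noisy case.

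\section{Main Result}

\subsection{Noiseless examples}

\begin{theorem}\label{thm:online}
For every $h\in\cG_n$ and every sequence of cells, Steps 1--2 never predict a wrong symbol and abstain at most $2n^{3/2}+n$ times. Each round takes polynomial time.

For $n\ge18$, every deterministic learner can be forced to make $n^{3/2}/23$ mistakes. Every randomized learner can be forced to make half as many in expectation.
\end{theorem}

\subsection{Arbitrary noise}

\begin{theorem}\label{thm:agnostic}
Let $\varepsilon,\delta\in(0,1)$ and
\[
m\ge C\,\frac{n^{3/2}\log^2n+\log(1/\delta)}{\varepsilon^2}.
\]
Steps 3--4 run in time polynomial in $n$ and $m$. For every distribution $\mathcal D$, with probability at least $1-\delta$,
\[
\acc(\hat T)\ \ge\ \max_{T\in\cK}\acc(T)-\varepsilon\ \ge\ \mathrm{opt}-\varepsilon .
\]
Conversely, let $n\ge18$, $\varepsilon\le1/16$ and $m\le n^{3/2}/(12000\,\varepsilon^2)$. For every learner, whatever its running time, there is a distribution on which its accuracy is below $\mathrm{opt}-\varepsilon$ with probability at least $1/7$.
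\end{theorem}

\subsection{Exact recovery}

\begin{theorem}\label{thm:exact}
Let $L$ be any complete group table, observed as in Section \ref{sec:exactmodel} with margin $\xi$. If $m\ge Cn^{3/2}\log^2n/\xi^4$, then Steps 5--7 run in time polynomial in $n$ and $m$, and with probability at least $1-1/n$ they return $\hat L(a,b)=L(a,b)$ for every cell.
\end{theorem}

\subsection{Discussion of Assumptions}

The predictors of Theorems \ref{thm:online} and \ref{thm:agnostic} need not be group tables. Empirical risk minimization over $\cG_n$ is not available at any computational cost, since it is undecidable whether a partial Latin square embeds in a group \cite{HJ}.

The lower bounds use infinite groups. They do not apply to a learner that is promised $|\Gamma|=n$, and we do not claim that the exponent in Theorem \ref{thm:exact} is optimal. In particular, we do not decide the specific question of \cite{HuhOpen}, whether the HyperCube minimizer succeeds with $O(n\log n)$ cells. We also leave open whether the factor $\log^2n$ can be removed.

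\begin{remark}
The set $\cK$ contains more than $\cG_n$, and Theorem \ref{thm:agnostic} competes with all of it. First, the proof does not use injectivity of $\alpha$ or $\beta$, so operations such as $a^2+b^2\bmod n$ are covered. Second, let $A_a,B_b,C_c$ be unitary matrices of any dimension. Suppose that the $C_c$ are orthonormal for the normalized trace inner product. Then $T(a,b,c)=|\langle A_aB_b,C_c\rangle|^2$ is a predictor by Bessel's inequality, and it lies in $\cK$. Indeed, attach $A_{a'}^*A_a$ to $\sR(a,a')$ and $B_{b'}B_b^*$ to $\sC(b,b')$, and let $Z$ consist of the squared moduli of their inner products. Then $K_Z$ is the Gram matrix of the vectors $A_aB_b\otimes\overline{A_aB_b}$, and $T_c$ lists their inner products with the unit vector $C_c\otimes\overline{C_c}$. So the guarantee extends to unitary models that satisfy the group law only approximately.
\end{remark}

\section{Proof}

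The proofs rest on two lemmas, which are proved in Sections \ref{sec:rad} and \ref{sec:shatter}. The first says that $\cK$ cannot fit random signs on many more than $n^{3/2}$ examples. The second says that $\cG_n$ can fit any labels on $\Omega(n^{3/2})$ suitable cells.

\begin{lemma}\label{lem:rad}
Let $m\ge n$. Fix any triples $(a_t,b_t,c_t)\in[n]^3$ for $t\in[m]$, with repetitions allowed, and let $\sigma_t$ be independent uniform signs. Then
\[
\E\sup_{T\in\cK}\sum_{t=1}^m\sigma_tT(a_t,b_t,c_t)\le C\sqrt{n^{3/2}m}\,\log n .
\]
\end{lemma}

\begin{lemma}\label{lem:shatter}
For $n\ge18$ there is a set $E$ of at least $n^{3/2}/23$ cells, with two distinct symbols $c_e^0,c_e^1$ for each $e\in E$, that has the following property. For every $\omega\in\{0,1\}^E$, some $h_\omega\in\cG_n$ satisfies $h_\omega(e)=c_e^{\omega_e}$ for all $e\in E$.
\end{lemma}

\subsection{Analyzing Noisy Votes}

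The votes in Steps 6 and 7 are both covered by the next lemma.

\begin{lemma}\label{lem:vote}
Assume margin $\xi$. Let $e$ be a random cell and $\psi$ a random partial injection on symbols. Given $(e,\psi)$, draw $\ell\sim p(\cdot\mid e)$. Suppose that, with probability at least $1-\xi/4$, we have $e\notin X$ and $\psi(L(e))=c^*$. Then for every $c\ne c^*$,
\[
\bP(\psi(\ell)=c^*)-\bP(\psi(\ell)=c)\ge\xi/2 .
\]
\end{lemma}

\begin{proof}
Condition on $(e,\psi)$. On the stated event, the only preimage of $c^*$ is $L(e)$, and $c$ has at most one preimage, which differs from $L(e)$. The conditional difference is then at least $\xi$ by \eqref{eq:margin}. Otherwise it is at least $-1$. Finally, $\xi(1-\xi/4)-\xi/4\ge\xi/2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:online} and \ref{thm:agnostic}}

\noindent{\em Predictions are correct.}
By \eqref{eq:key}, the two ends of every edge in Step 1 have the same value. Hence $\val$ is constant on each component. If Step 2 predicts $c$ from a stored example $(a',b',c)$, then \eqref{eq:key} gives $\alpha(a)\beta(b)=\alpha(a')\beta(b')=\gamma(c)$.

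\medskip\noindent{\em Abstentions merge many components.}
Suppose that the algorithm abstains on $(a,b)$ and the symbol is $c$. Let $(a_i,b_i,c)$, $i\in[s]$, be the examples already stored with this symbol. No cell is stored twice, because Step 1 makes a stored cell similar to itself. Since $h$ is a partial Latin square, the rows $a_i$ are distinct.

Storing the new example adds the edges from $\sR(a,a_i)$ to $\sC(b,b_i)$. Each of them joins two different components, since otherwise the algorithm would not have abstained. Their values $\alpha(a_i)^{-1}\alpha(a)$ are distinct, so no component is touched by two of them. The number of components therefore falls by at least $s$.

\medskip\noindent{\em Concluding Proof of Theorem \ref{thm:online}.}
Let $s_c$ be the final number of stored examples with symbol $c$, so that $M=\sum_cs_c$ is the number of abstentions. The graph starts with $2n^2$ components. By the previous paragraph and Cauchy--Schwarz,
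\[
\frac12\Big(\frac{M^2}{n}-M\Big)\le\sum_c\binom{s_c}{2}\le2n^2 .
\]
Thus $M(M-n)\le4n^3$, and $M\le2n^{3/2}+n$.

For the lower bound, present each cell of Lemma \ref{lem:shatter} once. Against a deterministic learner, choose each $\omega_e$ so that the learner's answer is not $c_e^{\omega_e}$. Against a randomized learner, choose $\omega$ uniformly. \qed

\medskip\noindent{\em Group tables are feasible.}
For $h\in\cG_n$ let $Z(u,v)=\Ind\{\val(u)=\val(v)\}$. This is the matrix of an equivalence relation, so it is positive semidefinite with unit diagonal. By \eqref{eq:key}, $K_Z=\sum_g\chi_g\chi_g^\top$, where $\chi_g$ is the indicator vector of the cells with product $g$. Since $T^h_c=\chi_{\gamma(c)}$, all of \eqref{eq:sdp} holds, and $T^h\in\cK$.

\medskip\noindent{\em Running time.}
By Schur complements, \eqref{eq:sdp} is a system of linear matrix inequalities of polynomial size, and its feasible set is bounded. Take $T\equiv1/(4n^2)$, and let $Z$ be the identity plus the symmetric entries $Z(\sR(a,a),\sC(b,b))=1/(2n)$. Then $Z\succeq I/2$ and $K_Z=I/(2n)$. This point satisfies every equality, and satisfies every inequality with inverse polynomial slack. The ellipsoid method \cite{GLS} therefore carries out Step 4 in polynomial time.

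\medskip\noindent{\em Generalization.}
By symmetrization and Lemma \ref{lem:rad},
\[
\E\sup_{T\in\cK}\big(\widehat{\acc}(T)-\acc(T)\big)\le C\sqrt{n^{3/2}/m}\,\log n\le\varepsilon/4 .
\]
Changing one example changes the supremum by at most $1/m$. By McDiarmid's inequality, the supremum is at most $\varepsilon/2$ with probability at least $1-\delta/2$. Let $T^*$ maximize $\acc$ over $\cK$. By Hoeffding's inequality, $\widehat{\acc}(T^*)\ge\acc(T^*)-\varepsilon/4$ with probability at least $1-\delta/2$. On both events,
\[
\acc(\hat T)\ge\widehat{\acc}(\hat T)-\varepsilon/2\ge\widehat{\acc}(T^*)-3\varepsilon/4\ge\acc(T^*)-\varepsilon .
\]

\medskip\noindent{\em Concluding Proof of Theorem \ref{thm:agnostic}.}
The lower bound is the usual testing argument. Take $E$ from Lemma \ref{lem:shatter} and put $\eta=4\varepsilon\le1/4$. Under $\mathcal D_\omega$, the cell $e$ is uniform on $E$. Its label is $c_e^{\omega_e}$ with probability $\frac12+\eta$, and the other candidate otherwise. Every predictor $T$ satisfies
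\[
\mathrm{opt}-\acc(T)\ge2\eta\phi,\qquad\text{where}\quad \phi=\frac1{|E|}\sum_{e\in E}\big(1-T(e,c_e^{\omega_e})\big)\in[0,1].
\]
If $\omega$ and $\omega'$ differ in one coordinate, the relative entropy between the two samples is at most $16\eta^2m/|E|\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $\omega$, the output of any learner thus has $\E\,T(e,c_e^{\omega_e})\le3/4$ for each $e$. Hence $\E\phi\ge1/4$ for some fixed $\omega$, and then $\bP(\phi>1/8)\ge1/7$. On this event the accuracy is below $\mathrm{opt}-\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

In the analysis we identify tokens with group elements, so that $L(a,b)=ab$.

\medskip\noindent{\em The rounded table is nearly correct.}
By Theorem \ref{thm:agnostic}, with probability at least $1-1/(2n)$ we have $\acc(T^L)-\acc(\hat T)\le c_0\xi^2$. Condition on a first part for which this holds. Write $w(a,b)=1-\hat T(a,b,ab)$. A cell outside $X$ contributes at least $\xi w$ to the difference in accuracy, and a cell in $X$ contributes at least $-1\ge\xi w-2$. So the average of $w$ is at most $3c_0\xi$, and $w\ge1/2$ on at most a fraction $6c_0\xi$ of the cells.

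Each wrong entry causes at most two correct entries to be erased. Call a cell \emph{bad} if $h$ is wrong or undefined there after erasure. The fraction of bad cells is $\rho\le18c_0\xi$.

\medskip\noindent{\em Concentration of votes.}
Each vote in Steps 6 and 7 uses the examples of a fresh part that fall in a fixed set of $n$ cells. By Chernoff's bound there are at least $m/(6n)$ of them, except with probability $e^{-m/(24n)}$. Normalize each example to cast at most one vote in total. When Lemma \ref{lem:vote} applies, Hoeffding's inequality shows that a given wrong symbol ties or beats $c^*$ with probability at most $e^{-m\xi^2/(48n)}$. There are at most $3n^3$ comparisons. For $C$ large, all votes to which the lemma applies are won by $c^*$, except with probability $1/(2n)$.

\medskip\noindent{\em Every row is nearly repaired.}
Fix $(a,b)$, and let $y,x,y'$ be independent and uniform. In the true table with $c=ay$, the solution of \eqref{eq:walk1} is
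\[
a'=ay(y')^{-1},\qquad x'=xy(y')^{-1},\qquad b'=y'y^{-1}b,
\]
and $a'b'=ab$. So $\psi_{y,b,x,y'}(ay)=ab$ unless one of six cells is bad. The four cells $(x,y)$, $(a',y')$, $(x',y')$ and $(x',b')$ are each uniform in the table. The cell $(x,b)$ is uniform in column $b$, and $(a',b')$ is uniform among the cells of symbol $ab$.

Suppose that at most a fraction $\xi/16$ of column $b$ is bad, and likewise for the cells of symbol $ab$. The hypothesis of Lemma \ref{lem:vote}, with $e=(a,y)$ and $c^*=ab$, then fails with probability at most
\[
c_0\xi^2+4\rho+\xi/8\le\xi/4 .
\]
Hence $h_{\rm row}(a,b)=ab$. For each $a$, Markov's inequality shows that the supposition fails for at most a fraction $32\rho/\xi<1/100$ of the columns $b$. So $h_{\rm row}$ is correct on $99\%$ of \emph{every} row. The transposed table is that of the opposite group, so $h_{\rm col}$ is correct on $99\%$ of every column.

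\medskip\noindent{\em Every cell finds its neighbors.}
Fix $(a,b)$ and $a'$, and let $x,y$ be independent and uniform. In the true table, the solution of \eqref{eq:walk2} is
\[
y'=(a')^{-1}ay,\qquad x'=xa^{-1}a',\qquad b'=(a')^{-1}ab .
\]
Step 7 obtains this $b'$ if $h_{\rm row}(a,y)$ and $h_{\rm col}(x,b)$ are correct and four cells are not bad. Of these, $(x,y)$ and $(x',y')$ are uniform in the table, $(a',y')$ is uniform in row $a'$, and $(x',b')$ is uniform in column $b'$.

Suppose that at most $1/8$ of row $a'$ and at most $1/8$ of column $b'$ are bad. The failure probability is then at most $2/100+2\rho+1/4<1/2$, so the declared neighbor has product $ab$. By Markov's inequality this covers all but a fraction $16\rho$ of the rows $a'$. Thus at most a fraction $16\rho+c_0\xi^2\le\xi/4$ of the neighbors have a different product or lie in $X$. Lemma \ref{lem:vote}, with $e$ a uniform neighbor and $\psi$ the identity, gives $\hat L(a,b)=ab$.

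Steps 6 and 7 enumerate polynomially many tuples, which gives the running time. \qed

\section{Proving that the relaxation cannot fit noise}\label{sec:rad}

We prove Lemma \ref{lem:rad} by reducing it to the spectral norm of a signed similarity graph. Many examples may share a row and a symbol, or a column and a symbol, so the signs on the edges can be strongly dependent. We first split the sample to control this dependence.

\subsection{Splitting the examples}

Partition $[m]$ into \emph{blocks} of size at most $\lceil m/n\rceil\le2m/n$, so that all examples in a block $B$ have the same symbol $c(B)$. This takes at most $2n$ blocks. Let $r_B(a)$ be the number of examples of $B$ in row $a$, and let $s_B(b)$ be the number in column $b$. Put
\[
B^+=\{t\in B: r_B(a_t)\ge s_B(b_t)\},\qquad B^-=B\setminus B^+ .
\]
It suffices to bound the contributions of $\bigcup_BB^+$ and $\bigcup_BB^-$ separately. We treat the first. The second is the same with rows and columns exchanged.

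With $e_a$ denoting a standard basis vector, define
\[
Y_B=\sum_{t\in B^+}\sigma_te_{a_t}e_{b_t}^\top,\qquad
\tilde Y_B=\sum_{t\in B^+}\frac{\sigma_t}{\sqrt{r_B(a_t)}}\,e_{a_t}e_{b_t}^\top,\qquad
\Lambda=\max_B\|\tilde Y_B\|^2 .
\]

\begin{lemma}\label{lem:block}
$(\E\Lambda^2)^{1/2}\le C\log n$.
\end{lemma}

\begin{proof}
Both variance matrices of $\tilde Y_B$ are diagonal. Their entries are
\[
\sum_{t\in B^+:\,a_t=a}\frac1{r_B(a)}\le1,\qquad
\sum_{t\in B^+:\,b_t=b}\frac1{r_B(a_t)}\le\sum_{t\in B^+:\,b_t=b}\frac1{s_B(b)}\le1 .
\]
Lemma \ref{lem:series} and a union bound over the blocks give $\bP(\Lambda\ge x)\le4n^2e^{-x/2}$. Integrating this tail proves the claim.
\end{proof}

\subsection{Concentration of the signed similarity graph}

Let $F_{tt'}$ be the $n^2\times n^2$ matrix whose only nonzero entry is a one in row $\sR(a_t,a_{t'})$ and column $\sC(b_t,b_{t'})$. Define
\[
W_B=\sum_{t,t'\in B^+,\ t\ne t'}\sigma_t\sigma_{t'}F_{tt'}=Y_B\otimes Y_B-\E[Y_B\otimes Y_B],\qquad W=\sum_BW_B .
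\]
The matrices $W_B$ are independent and centered. Put $D=m^2/n^3$, and let $P$ and $Q$ be the diagonal matrices with entries
\[
P(a,a')=D+\sum_Br_B(a)r_B(a'),\qquad Q(b,b')=D+\sum_Bs_B(b)s_B(b').
\]
Since $\sum_B|B|^2\le2m^2/n=2n^2D$, we have
\begin{equation}\label{eq:trace}
\tr P=\tr Q\le3n^2D .
\end{equation}
For an $n^2\times n^2$ matrix $A$, write $\bar A=P^{-1/2}AQ^{-1/2}$.

\begin{lemma}\label{lem:graph}
$\E\|\bar W\|\le C\log^2n/\sqrt D$.
\end{lemma}

\begin{proof}
We bound the two parameters of Lemma \ref{lem:sum}. The products $\sigma_t\sigma_{t'}$ for distinct unordered pairs are orthonormal. Hence
\[
\E[\bar W\bar W^\top]=\sum_B\sum_{t<t'}(\bar F_{tt'}+\bar F_{t't})(\bar F_{tt'}+\bar F_{t't})^\top
\preceq2\sum_B\sum_{t\ne t'}\bar F_{tt'}\bar F_{tt'}^\top ,
\]
where $t,t'$ range over $B^+$. The last matrix is diagonal. At most $P(a,a')$ terms of the sum contribute to the entry $(a,a')$, and each is at most $1/(P(a,a')D)$. So $\|\E\bar W\bar W^\top\|\le2/D$. In the same way, $\|\E\bar W^\top\bar W\|\le2/D$.

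Next let $\Delta_B=\operatorname{diag}(r_B)$. Then
\[
Y_B\otimes Y_B=(\Delta_B\otimes\Delta_B)^{1/2}(\tilde Y_B\otimes\tilde Y_B),\qquad \Delta_B\otimes\Delta_B\preceq P,\qquad Q\succeq DI .
\]
It follows that $\|P^{-1/2}(Y_B\otimes Y_B)Q^{-1/2}\|\le\Lambda/\sqrt D$. Therefore
\[
\max_B\|\bar W_B\|\le\frac{\Lambda+\E\Lambda}{\sqrt D}.
\]
By Lemma \ref{lem:block}, the root mean square of the right side is at most $C\log n/\sqrt D$. Lemma \ref{lem:sum} now gives the claim.
\end{proof}

\subsection{Completing proof of Lemma \ref{lem:rad}}

Let $T\in\cK$, with $Z$ as in \eqref{eq:sdp}. View $Y_B$ as a vector $y_B$ indexed by cells. By Cauchy--Schwarz and $T_cT_c^\top\preceq K_Z$,
\begin{equation}\label{eq:cs}
\Big(\sum_B\sum_{t\in B^+}\sigma_tT(a_t,b_t,c_t)\Big)^2\le2n\sum_B\langle y_B,T_{c(B)}\rangle^2\le2n\sum_By_B^\top K_Zy_B .
\end{equation}
Write $Z$ as the Gram matrix of unit vectors $z_u$, and expand the last sum over pairs $t,t'$. The terms with $t=t'$ contribute at most $m$. The others contribute
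\[
\sum_{u,v}W(u,v)\langle z_u,z_v\rangle
=\sum_{u,v}\bar W(u,v)\big\langle\sqrt{P(u)}\,z_u,\sqrt{Q(v)}\,z_v\big\rangle
\le\|\bar W\|\sqrt{\tr P\,\tr Q},
\]
where $u$ ranges over row pairs and $v$ over column pairs. This bound does not depend on $T$ or $Z$. By \eqref{eq:trace} and Lemma \ref{lem:graph}, the expected supremum of the left side of \eqref{eq:cs} is at most
\[
2n\big(m+Cn^2\sqrt D\log^2n\big)\le Cn^{3/2}m\log^2n .
\]
Jensen's inequality completes the proof. \qed

\section{Proof of Lemma \ref{lem:shatter}: cells that groups label freely}\label{sec:shatter}

We choose cells that form no short cycles, and then build a group from any labeling of them.

\subsection{Choosing the cells}

Let $q$ be the largest prime with $2q^2\le n$. Then $q\ge3$, and $q>\sqrt{n/8}$ by Bertrand's postulate. Identify $q^2$ of the rows and $q^2$ of the columns with $\mathbb F_q^2$, and $2q^2$ of the symbols with $\mathbb F_q^2\times\{0,1\}$. Let $S=\{(x,x^2):x\in\mathbb F_q\}$. For $z\in\mathbb F_q^2$ and $s\in S$, take the cell and candidates
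\[
e=(z+s,\ z-s),\qquad c_e^0=(z,0),\qquad c_e^1=(z,1).
\]
Since $q$ is odd, the cell determines $z$ and $s$. The set $E$ of these cells therefore has size $q^3\ge n^{3/2}/23$.

A nonzero difference $(x-x',x^2-x'^2)$ of two elements of $S$ determines $x+x'$, and hence both elements. So the bipartite graph on two copies of $\mathbb F_q^2$ that joins $u$ to $v$ when $u-v\in S$ is simple and has no $4$-cycle. The same holds with $-S$ or $2S$ in place of $S$.

Fix $\omega$, and consider the triples $(a,b,c)$ with $e=(a,b)\in E$ and $c=c_e^{\omega_e}$. They define three bipartite graphs, on rows and symbols, on rows and columns, and on columns and symbols. Each has one edge per triple. Forgetting the bit of each symbol maps each graph to one of the graphs of the previous paragraph, injectively on edges. Hence none of the three has a cycle shorter than six.

\subsection{Building the group}

Form a two dimensional complex $\mathcal X$ with three vertices $v_1,v_2,v_3$. It has a unit edge from $v_1$ to $v_2$ for each of the $n$ rows, from $v_2$ to $v_3$ for each of the $n$ columns, and from $v_1$ to $v_3$ for each of the $n$ symbols. For each triple $(a,b,c)$ above, attach an equilateral triangle along the edges $a$, $b$ and $c$.

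The links of $v_1,v_2,v_3$ are exactly the three bipartite graphs, so Lemma \ref{lem:link} applies. Near an interior point of an edge, $\mathcal X$ consists of the edge and flat half-discs glued along it. Every edge is therefore a local geodesic. It follows that two distinct edges with the same endpoints are not homotopic relative to those endpoints.

Let $\Gamma=\pi_1(\mathcal X,v_1)$. Fix a row $a_0$ and a column $b_0$, and define the homotopy classes
\[
\alpha(a)=[\,a\,a_0^{-1}],\qquad \beta(b)=[\,a_0\,b\,b_0^{-1}a_0^{-1}],\qquad \gamma(c)=[\,c\,b_0^{-1}a_0^{-1}],
\]
where an inverse denotes the reversed edge. By the previous paragraph these three maps are injective. For each triple, its triangle makes the path $ab$ homotopic to $c$, so $\alpha(a)\beta(b)=\gamma(c)$. The resulting group table is the required $h_\omega$. \qed

\appendix
\section{Useful Lemmas}

We use the following three published results.

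\begin{lemma}[\cite{Tropp12}]\label{lem:series}
Let $A_t$ be fixed $d_1\times d_2$ matrices and let $\sigma_t$ be independent uniform signs. Suppose that $\|\sum_tA_tA_t^\top\|\le v$ and $\|\sum_tA_t^\top A_t\|\le v$. Then for all $x\ge0$,
\[
\bP\Big(\Big\|\sum_t\sigma_tA_t\Big\|\ge x\Big)\le(d_1+d_2)\,e^{-x^2/(2v)} .
\]
\end{lemma}

\begin{lemma}[\cite{Tropp16}]\label{lem:sum}
Let $A=\sum_iA_i$ be a finite sum of independent centered random $d_1\times d_2$ matrices. Put $v=\max(\|\E AA^\top\|,\|\E A^\top A\|)$. Then
\[
\E\|A\|\le C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\,\big(\E\max_i\|A_i\|^2\big)^{1/2}.
\]
\end{lemma}

The last result combines Gromov's link condition with the Cartan--Hadamard theorem. The \emph{link} of a vertex is the graph with a node for each edge at that vertex and an edge for each corner of a triangle at that vertex.

\begin{lemma}[{\cite[II.1.4, II.4.1, II.5.2, II.5.6]{BH}}]\label{lem:link}
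Let $\mathcal X$ be a finite connected two dimensional Euclidean complex whose edges have unit length and whose faces are embedded equilateral triangles. Suppose that every cycle in every vertex link has at least six edges. Then the universal cover of $\mathcal X$ is $\mathrm{CAT}(0)$. In particular, two local geodesics in $\mathcal X$ that are homotopic relative to their endpoints coincide.
\end{lemma}

\end{document}
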